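# Sequential Assignment Match Processes With Repeated Attributes

Claude

*Autonomous unpublished manuscript*

Offers with independent random attributes arrive one by one, and each is rejected or assigned to one of $N$ waiting candidates. A match pays $R$, a mismatch pays $r\le R$, and the discount factor is $\alpha$. David and Yechiali found the optimal policy when no two candidates share an attribute. We allow arbitrary repetitions. For an unlimited stream of offers and $\alpha<1$, rejecting a mismatch is optimal if and only if $R[\alpha f/(1-\alpha+\alpha f)]^{n}\ge r$ for every attribute, where $f$ is its frequency and $n$ is the number of candidates who have it. The criterion extends to renewal arrivals with attribute-dependent rewards and discount functions of decreasing failure rate. For a finite number $M>N$ of offers, with all candidates to be assigned, we give one necessary and two sufficient conditions for rejection. Together with a dominance rule for the recipient, they contain the theorem for distinct candidates. The two remaining decisions are #P-hard even with only two pairs of identical candidates: whether to reject when $M=N+1$, and whom to assign when $M=\infty$.

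---

In a sequential assignment match process with one attribute, $N$ candidates wait for $M$ offers. The attribute of an offer is seen when it arrives, and the offer must then be assigned or lost. The reward depends only on whether the offer and its recipient have the same attribute. The model comes from organ allocation and is a relative of the assignment problem of Derman, Lieberman and Ross (1972).

The main theorem of David and Yechiali (1995), referred to below as DY, solves the case $M>N$ for *distinct* candidates. A match is always assigned. A mismatch is rejected if all the waiting attributes have frequency at least
$$\varphi=\frac{1-\alpha}{\alpha}\cdot\frac{r}{R-r},$$
and otherwise goes to the rarest one. DY show by example that this can fail for two identical candidates. The restriction is a serious one, since a list that is longer than the number of possible attributes must contain repetitions.

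We remove the restriction. With unlimited offers, $0<\alpha<1$ and $0<r<R$, the correct control limit for an attribute shared by $n$ candidates is
$$\varphi(n)=\frac{1-\alpha}{\alpha}\cdot\frac{r^{1/n}}{R^{1/n}-r^{1/n}}.$$
Rejection is optimal exactly when every waiting attribute has frequency at least its own limit.

The closest extension of DY that we know is David (1995), which treats renewal arrivals and general discounting. Its simple policy for the case of decreasing failure rate again requires distinct candidates. David and Yechiali (1990) allow repetitions in a different model, with two attributes and arriving candidates. Liu, Xiao and Zhang (2022) study a related problem with several inventories through a fluid approximation. Evaluating a group through its members, ranked by priority, is a known method in sequential assignment (Righter 1987, 2011), and we use it here.

On the computational side, Teng and Yang (2026) prove hardness of online matching with i.i.d. arrivals. Their reduction uses general compatibility graphs, which are unavailable when compatibility is equality of one attribute. They also prove #P-hardness of the prophet secretary problem by encoding a counting problem in very small probabilities and locating an indifference point by binary search. Our reductions follow the same outline. For a related use of counting knapsack solutions, see Moseley et al. (2026).

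Section 1 proves the rejection criteria and the dominance rule. Section 2 recovers the theorem of DY, gives complete policies for two families of lists, and treats renewal arrivals. Section 3 shows that the two decisions left undetermined in Section 1 are #P-hard. A table at the end collects the results.

## 1. THE GENERAL CASE OF REPEATED ATTRIBUTES

Candidates with the same attribute form a *class*. Offers are independent, and an offer belongs to class $i$ with probability $f_i>0$, where $\sum_i f_i\le1$. A *list* is a vector $\mathbf n=(n_1,\dots,n_Q)$ of class sizes, $|\mathbf n|$ is their sum, and $\mathbf e_i$ is the $i$th unit vector. An offer is a *mismatch* for a list if no waiting candidate has its attribute.

Let $R\ge r\ge0$ and $0\le\alpha\le1$. When there are finitely many offers, every candidate must be assigned. We also allow infinitely many offers, in which case $\alpha<1$ and no assignment is forced. We write $y^+=\max(y,0)$ and take $0^0=1$.

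For $|\mathbf n|\le m\le\infty$, let $W_m(\mathbf n)$ be the maximal expected reward from $m$ future offers, the first of which is discounted by $\alpha$. Let $H_m(\mathbf n,x)$ be the maximal expected reward with an offer $x$ in hand and $m$ more to come. Then $W_{m+1}(\mathbf n)=\alpha E H_m(\mathbf n,X)$, and
$$
H_m(\mathbf n,x)=\max\begin{cases}
R+W_m(\mathbf n-\mathbf e_x)&\text{if } n_x\ge1,\\
r+W_m(\mathbf n-\mathbf e_l)&\text{for } l\ne x,\ n_l\ge1,\\
W_m(\mathbf n)&\text{if }|\mathbf n|\le m.
\end{cases}\tag{1}
$$
Put $\Delta_iW_m(\mathbf n)=W_m(\mathbf n)-W_m(\mathbf n-\mathbf e_i)$. If $M>|\mathbf n|$ offers remain, counting a mismatch in hand, then rejection is optimal if and only if
$$\Delta_iW_{M-1}(\mathbf n)\ge r\quad\text{for every nonempty class } i.\tag{2}$$

The first lemma is due to DY.

**Lemma 1.** *If the offer in hand matches a waiting candidate, assigning it to that candidate is optimal.*

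**Proof.** The lists $\mathbf n-\mathbf e_l$ and $\mathbf n-\mathbf e_x$ differ in one candidate, and treating one of these candidates as the other loses at most $R-r$. Deleting a candidate from $\mathbf n$, and rejecting the offer it would have received, loses at most $R$. Hence the first line of (1) is the largest. ∎

Let $T_{ij}$ be the time until the $j$th future offer of class $i$. Define
$$\beta_i=\frac{\alpha f_i}{1-\alpha+\alpha f_i},\qquad I_i(j)=R\,E\alpha^{T_{ij}}=R\beta_i^{\,j}.$$
This is the value of being $j$th in line and waiting for a match. We have $I_i(0)=R$ and
$$I_i(j)=\alpha f_iI_i(j-1)+\alpha(1-f_i)I_i(j).\tag{3}$$
We also need the value of being $j$th in line and settling for the first offer of another class, should it come first. It is given by $\gamma_i(0)=R$ and
$$\gamma_i(j)=\alpha f_i\gamma_i(j-1)+\alpha(1-f_i)r.\tag{4}$$
Both sequences are nonincreasing in $j$. Extending the terminology of DY, call class $i$ *persistent* if $I_i(n_i)\ge r$. Finally, put
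$$\Phi(\mathbf n)=\sum_i\sum_{j=1}^{n_i}\max\{r,I_i(j)\}.$$

**Lemma 2.** *For $|\mathbf n|\le m\le\infty$ and $n_i\ge1$,*
$$\Delta_iW_m(\mathbf n)\le I_i(n_i)+\alpha\,(r-I_i(n_i))^+.$$
*Moreover, $W_m(\mathbf n)\le\Phi(\mathbf n)$, with equality if $m=\infty$ and all classes are persistent.*

**Proof.** Extend the stream to an infinite one if necessary. Number the candidates of class $i$ from $1$ to $n_i$, and fix any policy. Within a class, we may give each matching offer assigned to it to the lowest waiting number, and each other offer assigned to it to the highest.

Consider candidate $j$ of class $i$, and let $T=T_{ij}$. While this candidate waits, lower numbers leave only through matches. It therefore cannot receive a match before time $T$. So its discounted reward is at most $R\alpha^T$, unless it receives a nonmatching offer at a time $\sigma<T$. On that event at most $j$ further offers of class $i$ are needed to reach $T$. Given the history up to $\sigma$, the expectation of $R\alpha^T$ is then at least $\alpha^\sigma I_i(j)$. The candidate's expected reward is thus at most
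$$I_i(j)+E\big[\alpha^\sigma(r-I_i(j));\ \sigma<T\big]\le I_i(j)+\alpha(r-I_i(j))^+.\tag{5}$$

Delete candidate $n_i$ from an optimal policy, rejecting the offer it would have received, as in Lemma 2 of DY. The result is a feasible policy for $\mathbf n-\mathbf e_i$, so (5) gives the first claim. Summing (5) over all candidates gives $W_m\le\Phi$. If $m=\infty$ and all classes are persistent, the policy that assigns all matches and nothing else earns $\Phi(\mathbf n)$. ∎

For the lower bounds, let $p_m(\mathbf n)$ be the probability that, for some $i$, the next $m$ offers include fewer than $n_i$ of class $i$.

**Lemma 3.** *Let $|\mathbf n|\le m<\infty$ and $n_i\ge1$.*

*(a) If $\gamma_l(n_l)\ge r$ for all $l$, then $\Delta_iW_m(\mathbf n)\ge\gamma_i(n_i)$.*

*(b) If all classes are persistent, then $\Delta_iW_m(\mathbf n)\ge I_i(n_i)-R\alpha^{m-|\mathbf n|+1}p_m(\mathbf n)$.*

**Proof.** Both hypotheses pass to sublists. We use induction on $m$, the case $m=0$ being vacuous. Let $|\mathbf n|\le m+1$, $j=n_i$ and $\mathbf n'=\mathbf n-\mathbf e_i$. Then
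$$\Delta_iW_{m+1}(\mathbf n)=\alpha E D(X),\qquad D(x)=H_m(\mathbf n,x)-H_m(\mathbf n',x).$$
Let $\mathbf n'$ act optimally, assigning a match when it can. There are four cases.

1. If $x=i$ and $j\ge2$, both lists assign the match, and $D(x)=\Delta_iW_m(\mathbf n')$.
2. If $x=i$ and $j=1$, then $D(x)=R$ if $\mathbf n'$ rejects. If $\mathbf n'$ assigns to class $l$, then $D(x)=R-r+\Delta_lW_m(\mathbf n')$.
3. If $x\ne i$ and $\mathbf n'$ assigns to class $l$, then $\mathbf n$ can do the same. Hence $D(x)\ge\Delta_iW_m(\mathbf n-\mathbf e_l)$.
4. If $x\ne i$ and $\mathbf n'$ rejects, then $x$ is a mismatch for both lists. Letting $\mathbf n$ assign to class $i$ gives $D(x)\ge r$. If $|\mathbf n|\le m$, letting it reject gives $D(x)\ge\Delta_iW_m(\mathbf n)$.

Under (a), the induction hypothesis gives $D(i)\ge\gamma_i(j-1)$, and $D(x)\ge r$ for $x\ne i$. Now apply (4).

For (b), let $\mathbf n^x=\mathbf n-\mathbf e_x$ if $x$ is a match for $\mathbf n$, and $\mathbf n^x=\mathbf n$ otherwise. Put $\varepsilon(x)=R\alpha^{m+1-|\mathbf n|}p_m(\mathbf n^x)$. The function $p_m$ is nondecreasing in the list, and $\mathbf n-\mathbf e_l\le\mathbf n^x$ in Case 3. The induction hypothesis therefore gives
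$$D(i)\ge I_i(j-1)-\varepsilon(i),\qquad D(x)\ge I_i(j)-\varepsilon(x)\quad(x\ne i).$$
In Case 2 this uses the persistence of class $l$. In Case 4 with $|\mathbf n|=m+1$ it holds because $\varepsilon(x)=R$. Since $Ep_m(\mathbf n^X)=p_{m+1}(\mathbf n)$, equation (3) completes the induction. ∎

We can now state the main results.

**Theorem 1.** (Dominance). *If $f_i\le f_j$ and $n_i\ge n_j\ge1$, then*
$$W_m(\mathbf n-\mathbf e_i)\ge W_m(\mathbf n-\mathbf e_j)\qquad\text{for }|\mathbf n|-1\le m\le\infty.$$
*Thus class $i$ is at least as good a recipient of a mismatch as class $j$.*

**Theorem 2.** (Optimal rejection). *Let $\mathbf n$ be any list of $N$ candidates. Suppose that $M>N$ offers remain, counting a mismatch in hand, and let $i$ range over the nonempty classes.*

*(a) If $R\beta_i^{n_i}<r$ for some $i$, rejection is not optimal.*

*(b) For finite $M$, rejection is optimal if $\gamma_i(n_i)\ge r$ for all $i$. It is also optimal if*
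$$R\beta_i^{n_i}\ge r+R\alpha^{M-N}p_{M-1}(\mathbf n)\quad\text{for all } i.$$

*(c) For $M=\infty$ and $\alpha<1$, rejection is optimal if and only if $R\beta_i^{n_i}\ge r$ for all $i$.*

**Proof of Theorem 1.** Consider two lists that agree outside classes $i$ and $j$, and have sizes $(a,b)$ and $(a',b')$ in these classes. Say that the first *leads* the second if
$$a+b=a'+b'\quad\text{and}\quad b'\le\min(a,b).$$
The list $\mathbf n-\mathbf e_i$ leads $\mathbf n-\mathbf e_j$. Given a policy for the second list, we couple the offers $X$ and $X'$ of the two lists so that the first earns at least as much in every period and continues to lead. This defines a randomized policy for the first list, which suffices. Equal lists can be treated identically, so suppose $b'<b$.

If $b'<a$, take $X=X'$ and copy the action of the second list. This is feasible since $a,b\ge1$. The lead is preserved since $\min(a,b)$ falls by at most one.

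If $b'=a$, the sizes are $(a,b)$ and $(b,a)$ with $a<b$. Let $(X,X')$ equal $(i,j)$, $(j,i)$ and $(j,j)$ with probabilities $f_i$, $f_i$ and $f_j-f_i$. Otherwise let $X=X'\notin\{i,j\}$. Unless the pair is $(j,j)$, copy the action with $i$ and $j$ interchanged. The rewards agree, the lists remain mirror images, and the first still has no more candidates in class $i$ than in class $j$. So it still leads.

For the pair $(j,j)$, copy a rejection or an assignment outside $\{i,j\}$. If the second list assigns within $\{i,j\}$, let the first assign the match. It earns $R$ and moves to $(a,b-1)$, which leads because $\min(a,b-1)=a$. ∎

**Proof of Theorem 2.** If $I_i(n_i)<r$, then $\alpha<1$, and Lemma 2 gives $\Delta_iW_{M-1}(\mathbf n)<r$. By (2) this proves (a). Part (b) follows from (2) and Lemma 3. If $M=\infty$ and all classes are persistent, Lemma 2 gives $W_\infty=\Phi$ on $\mathbf n$ and its sublists. Hence $\Delta_iW_\infty(\mathbf n)=I_i(n_i)\ge r$, which together with (a) proves (c). ∎

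With unlimited offers, then, the group rejects a mismatch exactly when the last candidate of every class is willing to wait its turn for a match. For $0<\alpha<1$ and $0<r<R$, this is the condition $f_i\ge\varphi(n_i)$ of the introduction. For a fixed list with $\min_iI_i(n_i)\ne r$, the same criterion is exact for all sufficiently large $M$, since the extra term in (b) tends to zero.

## 2. SPECIAL CASES AND AN EXTENSION

### 2.1. Distinct Candidates

Let every nonempty class have one candidate, and put $\xi_i=f_iR+(1-f_i)r$. Then
$$\gamma_i(1)=\alpha\xi_i,\qquad \alpha\xi_i-r=(1-\alpha+\alpha f_i)(I_i(1)-r).$$
So for every $M>N$, part (a) of Theorem 2 and the first condition of part (b) are complementary. A mismatch is rejected if the rarest candidate has $\alpha\xi_i\ge r$. Otherwise, by Theorem 1, it goes to that candidate. With Lemma 1, this is Theorem 2 of DY.

With repetitions the rarest attribute need not be the right recipient, even when $M=N$. The entries of Table I of DY that prescribe it for arbitrary candidates therefore need qualification.

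**Example.** Let $M=N=3$, $\alpha>0$ and $R>r$. The candidates are $a,b,b$, with $f_a=1/4$ and $f_b=1/3$, and a mismatch is in hand. Assigning it to $a$ leaves an expected discounted number of matches equal to $\alpha f_b+\alpha^2f_b$. Assigning it to $b$ leaves
$$\alpha(f_a+f_b)+\alpha^2\big(f_bf_a+(1-f_b)f_b\big),$$
which is larger by $\alpha/4-\alpha^2/36>0$.

### 2.2. Complete Policies for $M=\infty$

Let $M=\infty$ and $0<\alpha<1$. If all classes have the same frequency, the results of Section 1 determine an optimal policy. Assign every match, reject a mismatch if a largest class is persistent, and otherwise give it to that class.

For unequal frequencies it is convenient to work with the loss $J=\Phi-W_\infty$. By Lemma 2 it is nonnegative, and it vanishes when all classes are persistent. Put $\delta=(1-\alpha)/\alpha$ and
$$c_i(n)=\delta\sum_{j=1}^n(r-I_i(j))^++f_i(r-I_i(n))^+.$$
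This cost is nondecreasing in $n$ and is zero for a persistent class. Summing (3) gives $\delta\sum_{j=1}^nI_i(j)=f_i(R-I_i(n))$.

If some class is not persistent, Theorem 2 excludes rejection. Substituting $W_\infty=\Phi-J$ in (1) and using the last identity then gives
$$J(\mathbf n)=\alpha\Big[\sum_ic_i(n_i)+\sum_if_iJ(\mathbf n-\mathbf e_i)+\bar f\min_l\big\{(I_l(n_l)-r)^++J(\mathbf n-\mathbf e_l)\big\}\Big].\tag{6}$$
Here $i$ and $l$ range over the nonempty classes, and $\bar f$ is the probability of a mismatch. The minimizers are the optimal recipients.

**Proposition 1.** *Let $M=\infty$ and $0<\alpha<1$. If exactly one class $l$ is not persistent, it is optimal to give mismatches to $l$ until it becomes persistent, and to reject them afterwards.*

**Proof.** By (6) and Theorem 2, it suffices to show that $J(\mathbf n-\mathbf e_l)\le J(\mathbf n-\mathbf e_i)$ for each nonempty class $i\ne l$. We use induction on $|\mathbf n|$. If $l$ is persistent in $\mathbf n-\mathbf e_l$, the left side is zero.

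Otherwise both lists give mismatches to $l$, by induction, and the cost term in (6) is no larger for the first list. Now compare them offer by offer. If $x$ matches both, apply the induction hypothesis to $\mathbf n-\mathbf e_x$. If it matches neither, apply it to $\mathbf n-\mathbf e_l$. The only other possibility is $x=i$ with $n_i=1$, and then both lists move to $\mathbf n-\mathbf e_l-\mathbf e_i$. ∎

### 2.3. Renewal Arrivals and Unequal Rewards

Suppose that infinitely many offers arrive at the epochs of a renewal process, independent of their attributes. Class $i$ has its own rewards $R_i\ge r_i\ge0$, which are multiplied at time $t$ by $d_i(t)$. Each $d_i$ is positive and nonincreasing, and has *decreasing failure rate*: $d_i(t+u)/d_i(t)$ is nondecreasing in $t$ for every $u\ge0$. With $T_{ij}$ measured from an arrival epoch, put
$$I_i(j,t)=R_i\,E\,d_i(t+T_{ij})/d_i(t).$$

**Proposition 2.** *Under these assumptions, rejecting a mismatch that arrives at time $t$ is optimal if and only if $I_i(n_i,t)\ge r_i$ for every nonempty class $i$.*

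**Proof.** The index $I_i(j,t)$ is nonincreasing in $j$ and nondecreasing in $t$. Let $\tau$ be one interarrival time. The argument for (5), which did not use Lemma 1, bounds the expected reward of candidate $j$ of class $i$ from future offers by
$$d_i(t)I_i(j,t)+E[d_i(t+\tau)]\,(r_i-I_i(j,t))^+.\tag{7}$$
If the stated condition holds, each candidate earns at most $d_i(t)I_i(j,t)$, whether or not it takes the offer in hand. Assigning all matches and nothing else attains these bounds simultaneously.

Now suppose $I_i(n_i,t)<r_i$. Then $Ed_i(t+\tau)<d_i(t)$. Otherwise the failure rate assumption would give $d_i(s+\tau)=d_i(s)$ almost surely for every $s\ge t$, and hence $I_i(n_i,t)=R_i$. So for $j=n_i$ the bound (7) is strictly less than $r_id_i(t)$. Any policy that rejects is improved by giving this candidate the offer in hand and leaving all other assignments unchanged. ∎

When the rewards and the discount function are common to all classes, the coupling proof of Theorem 1 also applies unchanged. For distinct candidates we then recover the reduction to the single-candidate policy found by David (1995).

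## 3. THE CASE OF TWO PAIRS OF IDENTICAL CANDIDATES

Section 1 leaves two decisions undetermined. For finite $M$ there is a gap between the conditions of Theorem 2. Also, Theorem 1 does not compare a rare small class with a common large one. We show that neither decision has a polynomial-time solution unless every problem in #P has one. Candidates are listed individually in the input, and $R$ and the frequencies are rationals written in binary.

**Theorem 3.** (Hardness). *Let $\alpha=1/2$ and $r=1$, and let two classes have two candidates each and all other classes one. The following problems are #P-hard under polynomial-time Turing reductions:*

*(a) for $M=N+1$, deciding whether it is optimal to reject a mismatch;*

*(b) for $M=\infty$, finding an optimal recipient of a mismatch.*

The theorem concerns exact optimality. The reductions use exponentially small frequencies and an exponentially large $R$, and they do not exclude good approximations.

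### 3.1. A Common Construction

Let $a_1,\dots,a_q$ and $t$ be positive integers. Write $S=\{1,\dots,q\}$ and $a(U)=\sum_{i\in U}a_i$. Counting the sets $U\subseteq S$ with $a(U)\le t$ is #P-hard (see Dyer and Frieze 1988). It is therefore #P-hard to compute
$$K=K(h,t)=\sum_{|U|=h}(a(U)-t)^+,\qquad 0\le h\le q,\quad t\le a(S)+1,$$
since $K(h,t)-K(h,t+1)$ counts the sets of size $h$ with $a(U)>t$.

Let $P=2^q(q+2)!\,(1+a(S))$. In this section $O(y)$ denotes a quantity of absolute value at most $P^cy$, where $c$ is an absolute constant, uniformly in all other parameters. Take $\eta=P^{-c_0}$, with the integer constant $c_0$ large enough that every $O(\eta)$ below is less than $1/1000$ in absolute value.

For each $i\in S$ there is one candidate of frequency $g_i=\eta^2+\eta^3a_i$. There are also two classes $A$ and $C$ of two candidates each, with frequencies
$$\lambda=\eta^4,\qquad \mu=\theta\lambda,$$
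where $\theta\in[1/2,1]$ will be varied. The remaining probability belongs to an attribute that no candidate has.

We regard values as functions of the set $T\subseteq S$ of single candidates still waiting. Put
$$g(T)=\sum_{i\in T}g_i,\qquad z=1-\lambda-\mu-g,\qquad g^*=g(S)-h\eta^2-t\eta^3.$$
Then $g$ and $g^*$ are $O(\eta^2)$, and
$$g^*-g(S\setminus U)=(|U|-h)\eta^2+(a(U)-t)\eta^3.\tag{8}$$
For a function $\phi$ of $T$, let $G[\phi]$ be the solution $y$ of
$$y(T)=\tfrac12\Big[\phi(T)+\sum_{i\in T}g_i\,y(T\setminus\{i\})\Big].$$
The operator $G$ is linear and positive, and does not increase the maximum norm. Explicitly,
$$G[\phi](T)=\sum_{U\subseteq T}2^{-|U|-1}|U|!\Big(\prod_{i\in U}g_i\Big)\phi(T\setminus U).\tag{9}$$
Call a function *elementary* if it is obtained from the constant $1$ by a bounded number of applications of $G$, multiplications by $g$, and linear combinations with given rational coefficients of polynomial length. Put $\kappa=2^{-h-1}h!\,\eta^{2h+3}$.

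**Lemma 4.** *(a) For constants $b_0,b_1=O(1)$,*
$$G[b_0+b_1g+O(\eta^4)]=\tfrac12b_0+(\tfrac14b_0+\tfrac12b_1)g+O(\eta^4).$$

*(b) If $\psi=g^*-g+O(\eta^4)$ and $\zeta=1+O(\eta^2)$, then*
$$G[\zeta\psi^+](S)=\kappa(K+O(\eta)),\qquad G^2[\zeta\psi^+](S)=O(\kappa).$$

*(c) The value at $S$ of an elementary function can be computed exactly in polynomial time.*

**Proof.** Part (a) follows from the terms of (9) with $|U|\le1$.

For (b), use (8) in (9). The terms with $|U|<h$ vanish. A term with $|U|=h$ equals $\kappa((a(U)-t)^++O(\eta))$. The remaining terms sum to $O(\eta^{2h+4})=\kappa\,O(\eta)$. The expansion of $G^2$ is (9) with each term multiplied by $(|U|+1)/2$, which gives the second estimate.

For (c), by linearity it suffices to treat one string of operators $G$ and factors $g$. Expand it by (9). A term specifies disjoint sets, one removed by each $G$. For each factor $g$ it also specifies an element of $S$ still present at that stage. Its weight is a product of powers of the $g_i$, times a coefficient that depends only on the sizes of the removed sets. Sum the terms by dynamic programming over $i=1,\dots,q$, recording these sizes and which factors $g$ have received an element. There are polynomially many records, and all numbers have polynomial length. ∎

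Every function below is built from the rewards, frequencies and costs by a bounded number of sums, products, positive parts and applications of $G$. It is therefore Lipschitz in $\theta$, with a constant bounded by a fixed power of $1/\eta$. Suppose that its value at $S$ has opposite signs at the ends of an interval of $\theta$, and that an oracle reports this sign, answering either way at a zero. Then polynomially many bisection steps produce a rational $\theta$ at which the absolute value is at most $\lambda\eta\kappa$.

### 3.2. The Case $M=N+1$

**Proof of Theorem 3(a).** Let $\theta\in[1/2,9/10]$, and set
$$\rho=\frac4{3-\theta+g^*},\qquad R=\frac{\rho}{\lambda^2}.$$
Then $1<\rho<2$. Let $(j,k)$ denote the list with $j$ candidates in $A$, $k$ in $C$, and the single candidates $T$. Let $w^s_{jk}(T)$ be its value $W_m$ for $m=j+k+|T|+s$. Define
$$u_{jk}=w^0_{jk}-w^1_{j-1,k},\qquad v_{jk}=w^0_{jk}-w^1_{j,k-1}.$$

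We first determine how mismatches are treated. Every class has $\gamma_i(1)\ge\mu R/2>2$. By Theorem 2(b), a list with $j,k\le1$ rejects whenever it may.

If a mismatch is assigned, an optimal recipient is $C$ when $k\ge\max(j,1)$, and $A$ when $j>k$. This follows from Theorem 1, except for the comparison of $A$ with $C$ in the list $(2,1)$. There, adding a candidate of $C$ to $(1,0)$ gains more than $2$ by Lemma 3(a). Adding a candidate of $A$ gains at most $\max\{1,R\lambda^2\}<2$ by Lemma 2. So it is better to leave $(1,1)$ than $(2,0)$.

In particular, for the full list and $M=N+1$, rejection is optimal if and only if $v_{22}(S)\ge1$.

Now condition on the next offer. An offer matching $i\in T$ is assigned to $i$ in both lists of a difference, and $G$ accounts for these offers. The other offers give
$$
\begin{aligned}
u_{10}&=G[\lambda R+\mu+z],& v_{01}&=G[\lambda+\mu R+z],\\
u_{20}&=G[\lambda u_{10}+\mu+z],& v_{02}&=G[\lambda+\mu v_{01}+z],\\
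u_{11}&=G[\lambda R+\mu u_{10}+z(1+u_{10}-v_{01})],& v_{11}&=G[\lambda v_{01}+\mu R+z],\\
u_{21}&=G[\lambda u_{11}+\mu u_{20}+z],& v_{12}&=G[\lambda v_{02}+\mu v_{11}+z].
\end{aligned}
$$
In each bracket the three terms correspond to an offer of $A$, an offer of $C$, and any other offer not matching $T$. The smaller list always rejects a mismatch here, while the larger must assign it. A mismatch for both makes the lists equal, except in $u_{11}$, where they become $(1,0)$ and $(0,1)$.

Lemma 4(a) gives successively, with errors $O(\eta^4)$,
$$
\lambda u_{10}=\rho\big(\tfrac12+\tfrac14g\big),\qquad
\lambda v_{01}=\theta\rho\big(\tfrac12+\tfrac14g\big),\qquad
\lambda u_{11}=\tfrac\rho4(3-\theta+g)=1+\tfrac\rho4(g-g^*).
$$
Since $G[2-g]=1$, it follows that
$$u_{21}=1+\tfrac\rho8(g-g^*)+O(\eta^4).\tag{10}$$
Also $u_{20}=\tfrac12+\tfrac\rho4+O(\eta^2)\le\tfrac{41}{42}+O(\eta^2)<1$.

Hence, with one spare offer, the list $(2,0)$ gives a mismatch to $A$. The list $(2,1)$, with one spare offer and a mismatch in hand, has value $w^0_{21}+(1-u_{21})^+$. The last two recursions are therefore
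$$
\begin{aligned}
v_{21}&=G[\lambda v_{11}+\mu(R-1+u_{20})+zv_{11}],\\
v_{22}&=G[\lambda v_{12}+\mu v_{21}+z]-G[z(1-u_{21})^+].
\end{aligned}
$$
The first term of $v_{22}$ is an elementary function $F$. By (10) and Lemma 4(b),
$$v_{22}(S)=F(S)-\tfrac18\rho\kappa\,(K+O(\eta)).\tag{11}$$

It remains to find a sign change. Up to $O(\eta^2)$ we have $\lambda v_{11}=\theta\rho/2$, $\lambda v_{21}=3\theta\rho/4$ and $\lambda v_{12}=0$. Thus
$$v_{22}=\frac12+\frac{3\theta^2}{2(3-\theta)}+O(\eta^2).$$
The main term is $13/20$ at $\theta=1/2$ and $151/140$ at $\theta=9/10$. Bisection with an oracle for (a) finds a $\theta$ with $|v_{22}(S)-1|\le\lambda\eta\kappa$. By (11), $K$ is the integer nearest to $8(F(S)-1)/(\rho\kappa)$, which is computable by Lemma 4(c). ∎

### 3.3. The Case $M=\infty$

**Proof of Theorem 3(b).** Let $\theta\in[1/2,1]$ and $R=1/(2\lambda^2)$. The candidates in $S$ are persistent. The classes $A$ and $C$ are persistent with one candidate but not with two. With two candidates, their costs in (6) are
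$$c_A=1+\lambda-\frac{R\lambda^2}{1+\lambda}=\tfrac12+O(\lambda),\qquad
c_C=1+\mu-\frac{R\mu^2}{1+\mu}=1-\tfrac12\theta^2+O(\lambda).$$
Define
$$c_B=\frac{c_A}{1+\lambda(\frac12+\frac14g^*)},\qquad \nu=\frac{1-c_B}{R-1}=O(\lambda^2),$$
and add one candidate $B$ of frequency $\nu$. It is the rarest candidate, it is not persistent, and its cost is $1-(R-1)\nu=c_B$.

Write $J_{jk}$ for the loss of the list $(j,k)$ without $B$, and $L_{jk}$ for its loss with $B$. Put $\tau_p=G^p[1]$, so that
$$\tau_1=\tfrac12+\tfrac14g+O(\eta^4),\qquad \tau_2=\tfrac14+\tfrac14g+O(\eta^4).$$
We have $J_{jk}=0$ for $j,k\le1$. Proposition 1 and (6) give
$$
\begin{aligned}
J_{20}&=c_A\tau_1,&J_{21}&=c_A(\tau_1+\mu\tau_2),\\
J_{02}&=c_C\tau_1,&J_{12}&=c_C(\tau_1+\lambda\tau_2),\\
L_{00}&=c_B\tau_1,&L_{10}&=c_B(\tau_1+\lambda\tau_2),\\
L_{01}&=c_B(\tau_1+\mu\tau_2),&L_{11}&=c_B(\tau_1+(\lambda+\mu)\tau_2+2\lambda\mu\tau_3).
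\end{aligned}
$$
By Theorem 1, $B$ dominates every class with one candidate. When $C$ has two candidates, it dominates every class other than $B$. So (6) also gives
$$
\begin{aligned}
J_{22}&=G[c_A+c_C+\lambda J_{12}+(\mu+z)J_{21}],\\
L_{20}&=G[c_A+c_B+\lambda L_{10}+(\mu+z)J_{20}-(\mu+z-\nu)(J_{20}-L_{10})^+],\\
L_{21}&=G[c_A+c_B+\lambda L_{11}+\mu L_{20}+zJ_{21}-(z-\nu)(J_{21}-L_{11})^+].
\end{aligned}
$$
The positive parts express the choice between $A$ and $B$. By the definition of $c_B$, each of $J_{20}-L_{10}$ and $J_{21}-L_{11}$ has the form
$$c_B\lambda\big[(\tfrac12+\tfrac14g^*)\tau_1-\tau_2\big]+O(\lambda^2)=\tfrac18c_B\lambda\big(g^*-g+O(\eta^4)\big).$$
Let $Y=L_{21}-J_{22}$. Dropping both positive parts from the recursions turns $Y$ into an elementary function $F$. The positive part in $L_{20}$ enters $Y$ through $\mu G^2$. The two estimates of Lemma 4(b) therefore give
$$Y(S)=F(S)-\tfrac18c_B\lambda\kappa\,(K+O(\eta)).\tag{12}$$

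In the full list, assigning a mismatch to $B$ leaves the loss $J_{22}(S)$, and assigning it to $C$ leaves $L_{21}(S)$. If an oracle for (b) returns $B$, then $Y(S)\ge0$. If it returns any other class, then $C$ is also optimal, and $Y(S)\le0$.

At $\theta=1/2$,
$$Y=\tfrac12(c_B-c_C)+O(\eta^2)=-\tfrac3{16}+O(\eta^2)<0.$$
At $\theta=1$ we have $\mu=\lambda$ and $c_C=c_A$, so
$$Y=G\big[c_B-c_A+\lambda(L_{11}+L_{20}-J_{12}-J_{21})+O(\lambda\eta^2)\big].$$
Up to $O(\eta^2)$, we have $(c_B-c_A)/\lambda=-1/4$, $L_{20}=5/8$ and $L_{11}=J_{12}=J_{21}=1/4$. Hence $Y=\lambda(1/16+O(\eta^2))>0$.

Bisection now finds a $\theta$ with $|Y(S)|\le\lambda\eta\kappa$. By (12), $K$ is the integer nearest to $8F(S)/(c_B\lambda\kappa)$, which is computable by Lemma 4(c). ∎

Table I collects the results for the discrete-time model. A match is assigned in every case.

**Table I.** Treatment of a Mismatch ($M>N$, $0<\alpha<1$, $0<r<R$)

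| Offers | Candidates | Rejection is optimal | Recipient otherwise |
|---|---|---|---|
| Any | Distinct (DY) | Iff all $f_i\ge\varphi(1)$ | Rarest candidate |
| $M=\infty$ | Equal frequencies | Iff all $f_i\ge\varphi(n_i)$ | A largest class |
| $M=\infty$ | At most one nonpersistent class | Iff all $f_i\ge\varphi(n_i)$ | That class |
| $M=\infty$ | Any | Iff all $f_i\ge\varphi(n_i)$ | Partly ordered by Theorem 1; #P-hard in general |
| $M<\infty$ | Any | Bracketed by Theorem 2(a), (b); #P-hard in general | Partly ordered by Theorem 1 |

## REFERENCES

DAVID, I. 1995. A Sequential Assignment Match Process With General Renewal Arrival Times. *Prob. in Eng. and Inf. Sci.* **9,** 475–492.

DAVID, I., AND U. YECHIALI. 1990. Sequential Assignment Match Processes With Arrivals of Candidates and Offers. *Prob. in Eng. and Inf. Sci.* **4,** 413–430.

DAVID, I., AND U. YECHIALI. 1995. One-Attribute Sequential Assignment Match Processes in Discrete Time. *Opns. Res.* **43,** 879–884.

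DERMAN, C., G. J. LIEBERMAN AND S. M. ROSS. 1972. A Sequential Stochastic Assignment Problem. *Mgmt. Sci.* **18,** 349–355.

DYER, M. E., AND A. M. FRIEZE. 1988. On the Complexity of Computing the Volume of a Polyhedron. *SIAM J. Comput.* **17,** 967–974.

LIU, Q., Y. XIAO AND D. ZHANG. 2022. Opaque Selling of Multiple Substitutable Products With Finite Inventories. *Naval Res. Logist.* **69,** 529–549.

MOSELEY, B., K. PRUHS, M. UETZ AND R. ZHOU. 2026. Minimizing Completion Times of Stochastic Jobs on Parallel Machines Is Hard. arXiv:2601.17425.

RIGHTER, R. 1987. The Stochastic Sequential Assignment Problem With Random Deadlines. *Prob. in Eng. and Inf. Sci.* **1,** 189–202.

RIGHTER, R. 2011. Stochastic Sequential Assignment Problem With Arrivals. *Prob. in Eng. and Inf. Sci.* **25,** 477–485.

TENG, Y., AND Z. YANG. 2026. Computational Hardness of Online Stochastic Matching. arXiv:2611.23157.
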